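\documentclass[letterpaper,11pt]{article}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\KS}{\mathrm{KS}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Eliciting Kemeny Rankings Without Martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the Probably Approximately Correct (PAC) guarantees of George and Dimitrakakis for finding a Kemeny ranking from sampled pairwise comparisons. It covers sampling with and without replacement and recovers their confidence bounds and sample sizes with the same constants.

The original proof relies on the inequalities of Hoeffding and Serfling, and the latter rests on a martingale and an estimate for a sum of inverse squares. We replace these by a calculation about one voter's answer. After exponential reweighting, all answers still have the same mean. Conditioning on all answers but one gives a linear inequality for this mean, and its coefficient is exactly Serfling's finite-population factor.
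\end{abstract}

\section{Introduction}

Kemeny's rule~\cite{Kem59} combines the preferences of a group into a ranking that disagrees with the voters on as few pairs of alternatives as possible. It depends only on the fraction of voters on each side of each pair, and these fractions can be estimated by polling. George and Dimitrakakis~\cite{GD24} determined how many answers per pair suffice for a ranking of nearly optimal score. They also showed that the number drops if no voter is asked the same question twice. The difficulty of their result lies in this second setting, where the answers are dependent. We show that symmetry and linearity of expectation are enough to handle the dependence.

\subsection{Contributions and Related Work}

The main result of~\cite{GD24} is the PAC guarantee in its Propositions~1--3 and Corollary~2. Its proof combines a perturbation bound for Kemeny scores with two cited tail bounds, due to Hoeffding~\cite{Hoe63} and Serfling~\cite{Ser74}. The shortest proofs with Serfling's constant that we know use his martingale of normalised partial sums; see Bardenet and Maillard~\cite[Section~2]{BM15} and, recently, Lee and Kim~\cite[Lemma~4]{LK26}. Other approaches give different bounds. Sambale and Sinulis~\cite[Corollary~1.5]{SS20} use a modified logarithmic Sobolev inequality and obtain the constant $1/4$ in the exponent, where Serfling has $2$. Chatterjee's bound for permutation statistics~\cite{Cha07} has no finite-population factor when specialised to sampling; see the comparison by Greene and Wellner~\cite{GW17}.

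Our ingredients are classical. The bound on a reweighted coin and its integration come from the usual proof of Hoeffding's lemma~\cite{Hoe63,BLM13}. The closest earlier idea is Chatterjee's use of the conditional law of one coordinate to control the derivative of a moment generating function~\cite{Cha07}. What we have not found in the literature is that these ingredients and the symmetry of the sample give Serfling's exact bound in one step.\\
\textbf{Contribution 1:} In Section~\ref{sec:pair}, we obtain the tail bounds for sampling with and without replacement from one argument about the last answer in the sample.

\medskip
For samples of more than half of the population, \cite{GD24} improves the bound by passing to the voters who were not asked. George~\cite{Geo24} credits this use of complements to Ahle, and the resulting inequality appears in~\cite{BM15}. We keep this step, and the reduction from rankings to matrix entries in~\cite{GD24}. Both take a few lines, which we include.\\
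\textbf{Contribution 2:} In Section~\ref{sec:main}, we deduce the full PAC guarantee without appeal to any earlier lemma or concentration result beyond Markov's inequality. Section~\ref{sec:comparison} lists the steps that are saved.

\section{Voters and Samples}\label{sec:model}

There are $k\ge2$ alternatives, the arms of a dueling bandit. Let $\mathcal Q(k)$ be the set of matrices $Q\in[0,1]^{k\times k}$ with $q_{ij}+q_{ji}=1$ for all $i,j$. We write $Q\in\mathcal P(k,n)$ if, in addition, there are $n$ voters with strict rankings such that $q_{ij}$ is the fraction who prefer $i$ to $j$, for all $i\ne j$.

An \emph{answer} for the pair $(i,j)$ is $1$ if $i$ is preferred and $0$ otherwise. We collect $t\ge1$ answers in one of two ways.
\begin{itemize}
\item \textbf{With replacement:} $Q\in\mathcal Q(k)$, and the answers are independent Bernoulli variables with mean $q_{ij}$.
\item \textbf{Without replacement:} $Q\in\mathcal P(k,n)$, $t\le n$, and the answers come from a uniformly random sequence of $t$ distinct voters.
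\end{itemize}
In both models, permuting the $t$ answers leaves their joint law unchanged. We need no independence between different pairs.

\section{Kemeny Scores}\label{sec:kemeny}

For a real $k\times k$ matrix $A$ and a ranking $\sigma$, the \emph{Kemeny score} is
\[
\KS(A,\sigma)=\sum_{i\succ_\sigma j}a_{ji}.
\]
A \emph{Kemeny ranking} of $A$ is any ranking of minimum score. The algorithms in~\cite{GD24} add a common confidence bound $c$ to all estimated entries before minimising. This adds $\binom k2c$ to every score and does not change the Kemeny rankings, so we omit it.

The next lemma is the usual observation that a minimiser of approximate scores is an approximate minimiser; compare~\cite[Lemmas~4 and~5]{GD24}.\footnote{Each statement marked $\bigstar$ is proved in full in the appendix.}

\begin{lemma}[$\bigstar$]\label{le:score}
Let $\tau$ and $\hat\tau$ be Kemeny rankings of $Q$ and $\hat Q$. If $|\hat q_{ij}-q_{ij}|\le c$ for all $i\neq j$, then $\KS(Q,\hat\tau)-\KS(Q,\tau)\le k(k-1)c$.
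\end{lemma}

\section{PAC Guarantees for Kemeny Scores}\label{sec:pac}

Algorithm~\ref{alg} states the elicitation method of~\cite{GD24} for both models. We first bound the error for one pair and then turn to the ranking.

\begin{algorithm}[ht]
\caption{Uniform elicitation with $t$ answers per pair}\label{alg}
\begin{algorithmic}
\STATE $\hat q_{ii}\gets1/2$ for all $i$
\FOR{$1\le i<j\le k$}
\STATE $\hat q_{ij}\gets$ the average of $t$ answers for $(i,j)$
\STATE $\hat q_{ji}\gets1-\hat q_{ij}$
\ENDFOR
\STATE \textbf{return} any Kemeny ranking $\hat\tau$ of $\hat Q$
\end{algorithmic}
\end{algorithm}

\subsection{Sampling With and Without Replacement}\label{sec:pair}

The three cases below are the binary forms of the bounds of Hoeffding, of Serfling, and of Bardenet and Maillard.

\begin{lemma}[$\bigstar$]\label{le:tail}
Let $S$ be the sum of $t$ answers for a pair with winning probability $q$. Then, for every $y>0$,
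\[
\Prob\Big(|S-tq|>\sqrt{vy/2}\Big)\le2e^{-y}
\]
in each of the following cases:
\begin{itemize}
\item[(a)] sampling with replacement and $v=t$;
\item[(b)] sampling without replacement and $v=t(n-t+1)/n$;
\item[(c)] sampling without replacement and $v=(n-t)(t+1)/n$.
\end{itemize}
\end{lemma}

The proof weights each outcome by $e^{\lambda S}$. Given the other answers, this raises the probability that the last answer is $1$ by at most $\lambda/4$. Before reweighting, that probability is an affine function of the other answers. Since all answers have the same reweighted mean, averaging gives a linear inequality in a single unknown. The factor $n-t+1$ in~(b) enters as the number of voters from whom the last one is drawn.

\subsection{Confidence Bounds and Sample Sizes}\label{sec:main}

A union bound over the pairs now gives the main result.

\begin{theorem}[$\bigstar$; George and Dimitrakakis]\label{th:main}
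Let $k\ge2$, $0<\delta<1$ and $\rho>0$, and put
\[
x=\frac{k(k-1)}{\rho},\qquad y=\ln\frac{k(k-1)}{\delta}.
\]
Take the sampling model and the values $c$ and $t_0$ from any row of the following table.
\[
\renewcommand{\arraystretch}{2.4}
\begin{array}{llcc}
&\text{Sampling}&c&t_0\\ \hline
\text{(a)}&\text{with replacement}&\sqrt{\dfrac{y}{2t}}&\dfrac{x^2y}{2}\\
\text{(b)}&\text{without replacement}&\sqrt{\dfrac{(n-t+1)\,y}{2tn}}&\dfrac{x^2y(n+1)}{2n+x^2y}\\
\text{(c)}&\text{without replacement}&\sqrt{\dfrac{(n-t)(t+1)\,y}{2t^2n}}&\dfrac{x^2yn+2n}{2n+x^2y}
\end{array}
\]
Let $\tau$ be a Kemeny ranking of $Q$, and run Algorithm~\ref{alg} with $t$ answers per pair. With probability at least $1-\delta$,
\[
|\hat q_{ij}-q_{ij}|\le c\ \text{ for all }i,j
\qquad\text{and}\qquad
\KS(Q,\hat\tau)-\KS(Q,\tau)\le k(k-1)c.
\]
If $t\ge t_0$, then $k(k-1)c\le\rho$, so the algorithm is $(\delta,\rho)$-PAC.
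\end{theorem}

Thus $\lceil t_0\rceil$ answers per pair suffice. If this exceeds $n$ in~(b) or~(c), then asking all $n$ voters gives $\hat Q=Q$ and an exact Kemeny ranking.

\subsection{Comparison}\label{sec:comparison}

\paragraph{Statements:} Row~(a) is Proposition~1 and Corollary~2 of~\cite{GD24}, row~(b) is its Proposition~2, and row~(c) is its Proposition~3.\footnote{The source has two inconsistent formulas. Its Corollary~2 prints $t<x^2y/2$, whereas its Algorithm~1 takes $t=\lceil x^2y/2\rceil$. Its Algorithm~2 prints $-2n$ in the numerator of row~(c), whereas its Proposition~3 has $+2n$. In each case we use the version that the proofs in~\cite{GD24} establish.} The side conditions stated there, such as $\delta<1/2$, $t>n/2$ and $n<(x^2y-4)/2$, are not needed for validity. Row~(c) has a smaller confidence bound than row~(b) exactly when $t>n/2$, since the two values of $v$ differ by $(2t-n)/n$.

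\paragraph{Proofs:} The saving lies in the part that~\cite{GD24} imports by citation. Written out as in~\cite{BM15}, Serfling's bound for the moment generating function takes four steps.
\begin{enumerate}
\item Prove Hoeffding's lemma for one bounded variable.
\item Normalise the partial sums $S_r$ of the answers to $(S_r-rq)/(n-r)$, show that they form a martingale, and find the ranges of its increments.
\item Apply the lemma conditionally to each of the $t$ increments, chain the bounds, and undo the normalisation.
\item Prove that $(n-t)^2\sum_{\ell=n-t}^{n-1}\ell^{-2}\le t(n-t+1)/n$.
\end{enumerate}
Our proof performs the calculation of Step~1 directly on the whole sample: for $t=1$ it is the usual proof of Hoeffding's lemma for a coin. Steps~2--4 are replaced by the symmetry of the answers and the one-line identity~\eqref{eq:linear}. There is no induction and no sum to estimate, and sampling with replacement needs no separate argument. The martingale does give more, namely maximal inequalities~\cite{Ser74,BM15} and a slightly smaller constant if the sum in Step~4 is kept~\cite{LK26}. Theorem~\ref{th:main} uses neither.

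\section{Conclusion}

The PAC guarantees for eliciting Kemeny rankings follow from two properties of a poll: its answers are symmetric, and the conditional mean of one answer is an explicit affine function of the others. It would be interesting to see whether the same approach reaches the factor $(n-t)/(n-1)$ discussed in~\cite{GW17}. That would replace rows~(b) and~(c) by a single, slightly better bound.

\appendix
\section*{Supplementary Material}

\section{Proofs for Section~\ref{sec:kemeny}}

\subsection{Proof of Lemma~\ref{le:score}}

\begin{proof}
Every score is a sum of $\binom k2$ entries, and $\hat\tau$ minimises the score for $\hat Q$. Hence
\[
\KS(Q,\hat\tau)\le\KS(\hat Q,\hat\tau)+\tbinom k2c
\le\KS(\hat Q,\tau)+\tbinom k2c
\le\KS(Q,\tau)+k(k-1)c.\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:pac}}

\subsection{Proof of Lemma~\ref{le:tail}}

\begin{proof}
We treat (a) and (b) together. Let $X_1,\dots,X_t$ be the answers. For $\lambda\ge0$ put
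\[
\psi(\lambda)=\ln\E\big[e^{\lambda(S-tq)}\big],
\qquad
\E_\lambda[Z]=\frac{\E[Ze^{\lambda S}]}{\E[e^{\lambda S}]}.
\]
The law of the answers and the weight $e^{\lambda S}$ are both invariant under permutations. So all answers have the same reweighted mean $m=\E_\lambda[X_1]=\dots=\E_\lambda[X_t]$, and
\[
\psi'(\lambda)=\E_\lambda[S]-tq=t(m-q).
\]

Let $p=\Prob(X_t=1\mid X_1,\dots,X_{t-1})$ under the original law. Under the reweighted law the factor $e^{\lambda(X_1+\dots+X_{t-1})}$ cancels, and this conditional probability becomes
\[
f(\lambda)=\frac{pe^\lambda}{1-p+pe^\lambda}.
\]
Since $f(0)=p$ and $f'=f(1-f)\le1/4$, we have $f(\lambda)-p\le\lambda/4$. Applying $\E_\lambda$ gives
\begin{equation}\label{eq:shift}
m-\E_\lambda[p]\le\lambda/4.
\end{equation}
With replacement, $p=q$, so the left side is $m-q$. Without replacement, the last voter is uniform among the $n-t+1$ remaining ones, of whom $nq-X_1-\dots-X_{t-1}$ would answer~$1$. So the left side is
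\begin{equation}\label{eq:linear}
m-\frac{nq-(t-1)m}{n-t+1}=\frac{n\,(m-q)}{n-t+1}.
\end{equation}
In both cases it equals $t(m-q)/v$, and \eqref{eq:shift} says that $\psi'(\lambda)\le v\lambda/4$. As $\psi(0)=0$, we get $\psi(\lambda)\le v\lambda^2/8$.

For $u=\sqrt{vy/2}$ and $\lambda=4u/v$, Markov's inequality now gives
\[
\Prob(S-tq>u)\le e^{-\lambda u+v\lambda^2/8}=e^{-2u^2/v}=e^{-y}.
\]
Exchanging the answers $0$ and $1$ gives the same bound for the lower tail. This proves (a) and~(b).

In~(c), if $t=n$ then $S=tq$ and the claim is trivial. Otherwise the unasked voters, in random order, form a sample of size $n-t$ without replacement. Its sum $nq-S$ differs from $(n-t)q$ by $tq-S$, so (b) applied to this sample gives~(c).
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

\begin{proof}
In each row, $tc=\sqrt{vy/2}$ with $v$ from the same case of Lemma~\ref{le:tail}. Hence $|\hat q_{ij}-q_{ij}|>c$ for some $i<j$ with probability at most $\binom k2\cdot2e^{-y}=\delta$. The entries $(i,j)$ and $(j,i)$ have the same absolute error, and the diagonal is exact. This proves the confidence bound, and Lemma~\ref{le:score} gives the score bound on the same event.

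Put $z=x^2y/2$. The inequality $k(k-1)c\le\rho$ is equivalent to $x^2c^2\le1$, that is, to $zv\le t^2$. In the three rows, the condition $t\ge t_0$ rearranges to
\[
\text{(a) }\ z\le t,\qquad
\text{(b) }\ \frac{z(n-t+1)}{n}\le t,\qquad
\text{(c) }\ \frac{z(n-t)}{n}\le t-1.
\]
Multiplying by $t$, $t$ and $t+1$, respectively, gives $zv\le t^2$.
\end{proof}

\end{document}
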